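# A Sharp Threshold for Interactive Models over Decision-Dependent Distributions of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Several learning models may share a data distribution that reacts to their decisions. For smooth and strongly convex losses, repeated risk minimization reaches a stable point when a sensitivity ratio $\rho$ is below $1$. Above $1$, exponentially many deployments can be necessary, but the known hard instances have as many data coordinates as parameters. We show that the threshold for data of fixed dimension is $\sqrt2$. For every $\rho>\sqrt2$, we construct instances of constant data dimension, depending on $\rho$, on which every randomized algorithm needs $e^{\Omega(m)}$ deployments to reach constant accuracy. Here $m$ is the number of parameters per model, and the data have diameter $e^{O(m)}$. For every $\rho<\sqrt2$ and every fixed data dimension, we give a coordinated algorithm that uses exact best responses on a bounded parameter space. At constant relative accuracy, its number of deployments is polylogarithmic in the normalized data diameter. If the Lipschitz condition holds under one coupling of the instances, as it always does for scalar data, the number is polynomial in the inverse relative accuracy and independent of both $m$ and the data diameter. In that setting, two individually stable models can be stabilized jointly with polynomially many deployments, whereas three may need exponentially many.

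**Keywords:** Performative Prediction, Lower Bounds, Fixed Points.

## 1. Introduction

A deployed model can change the data on which it will be retrained. Perdomo et al. (2020) formalized this feedback as performative prediction. They proved that Repeated Risk Minimization (RRM) converges to a stable point if $\epsilon\beta/\gamma<1$, where $\epsilon$ is the Lipschitz constant of the distribution, and $\beta$ and $\gamma$ are the smoothness and strong convexity constants of the loss. When several firms serve one population, each model also changes the data of the others, and this condition no longer suffices.

Yuan and Gao (2022) studied two models sharing one distribution. They proved convergence of RRM for $\epsilon(\beta_1^2+\beta_2^2)^{1/2}<\min\{\gamma_1,\gamma_2\}$, and left three or more models as future work. For identical losses, their condition is stricter than the single-model condition by a factor $\sqrt2$. Narang et al. (2023) proved convergence for $n$ models whenever
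$$\rho:=\epsilon\Big(\sum\nolimits_{i=1}^n\beta_i^2/\gamma_i^2\Big)^{1/2}<1 .$$
Mahrous and Di Pietro (2026) gave a spectral condition in terms of pairwise sensitivities, with a finite-horizon lower bound for learners that receive noisy observations. We ask how far the condition on $\rho$ can be relaxed if any algorithm is allowed.

The closest work is that of Anagnostides et al. (2026). Building on Hirsch et al. (1989), they proved an exponential lower bound on deployments at accuracy $r$ already for $\rho=1+O(r)$, and they also proved PPAD-hardness. This matches the range of the algorithm of Diakonikolas (2025). Their reduction stores a whole parameter vector in one data point, so it does not cover large models trained on a few attributes. Farina and Perdomo (2026) avoid the hardness by returning a mixture of models, and recover a single model when $\rho\le1$. We keep the original notion of stability and fix the data dimension instead. The distribution may still depend on all the parameters, in contrast to the low-dimensional statistics considered by Izzo et al. (2021).

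Fixed-point theory is also relevant. Our hard instance combines a shift map in the spirit of Kakutani (1943), the hidden path of Hirsch et al. (1989), the damping used by Anagnostides et al. (2026), and shifted partitions (Hochbaum and Maass, 1985). Our algorithm is a quantitative relative of the theorem of Darbo (1955). Its analysis uses Maurey's sampling argument (Pisier, 1981), a ball-shrinking step from Andoni and Razenshteyn (2015), and a splitting argument in the spirit of Kadec and Pełczyński (1962).

Our contributions, for smooth and strongly convex losses on a bounded parameter space, are the following.

- For every $\rho>\sqrt2$, we prove an $e^{\Omega(m)}$ lower bound on deployments at constant accuracy. The data have constant dimension, depending on $\rho$, and diameter $e^{O(m)}$.
- We show that $\sqrt2$ cannot be lowered. For $\rho<\sqrt2$ and fixed data dimension, coordinated local averaging of exact best responses needs only $m^{O(1)}$ deployments on such data at constant accuracy. Under an instance-wise Lipschitz condition, the number is polynomial in the inverse accuracy for any data diameter.
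- Under the instance-wise condition and fixed data dimension, the factor $\sqrt2$ in the two-model condition can therefore be removed by changing the algorithm. For three models, no algorithm recovers the single-model condition.

Section 2 sets up the problem. Section 3 presents the lower bound, and Section 4 the algorithm. Section 5 compares two and three models, and Section 6 concludes. The appendices contain complete proofs.

## 2. Learning with Multiple Models over Decision-Dependent Distributions

There are $n\ge1$ models with parameters $\theta^i$ in a compact convex set $\Theta\subset\mathbb R^m$. Write $\theta=(\theta^1,\dots,\theta^n)$, and let $R$ be the diameter of $\Theta^n$. Deploying $\theta$ induces a distribution $\mathcal D(\theta)$ on $\mathcal Z\subseteq\mathbb R^d$. Unmarked norms are Euclidean, and balls are closed.

Throughout, the loss $\ell_i(z;\theta^i)$ is $\gamma_i$-strongly convex in $\theta^i$, and its gradient in $\theta^i$ is $\beta_i$-Lipschitz in each of $\theta^i$ and $z$. Losses and gradients are integrable under every $\mathcal D(\theta)$.

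**Definition 1** *The map $\mathcal D$ is $\epsilon$-Lipschitz if $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$ for all $\theta,\theta'$, where $W_1$ is the Wasserstein-1 distance. It is instance-wise $\epsilon$-Lipschitz if $\mathcal D(\theta)$ is the law of $Z(\xi,\theta)$ for a single random element $\xi$, and*
$$\mathbb E_\xi\|Z(\xi,\theta)-Z(\xi,\theta')\|\le\epsilon\|\theta-\theta'\|\quad\text{for all }\theta,\theta' .$$

We always assume the first property. The second implies the first, and describes individuals $\xi$ who respond to the models. It is the property that Yuan and Gao (2022, Section 6) verify for strategic classification. For $d=1$ the two are equivalent, by the quantile coupling.

**Definition 2** *The best-response map $G=(G_1,\dots,G_n)$ is given by*
$$G_i(\theta)=\arg\min_{u\in\Theta}\mathbb E_{z\sim\mathcal D(\theta)}[\ell_i(z;u)] .$$
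*A point $\theta$ is $r$-stable if $\|\theta-G(\theta)\|\le r$.*

For $c\in\Theta^n$, let $f_c(z)=-(\nabla\ell_i(z;c^i)/\gamma_i)_{i\in[n]}$. This function is $(\rho/\epsilon)$-Lipschitz in $z$. Strong convexity and first-order optimality of each $G_i(\theta)$ give
$$\|G(\theta)-c\|^2\le\big\langle\mathbb E_{\mathcal D(\theta)}f_c,\;G(\theta)-c\big\rangle .\tag{1}$$
For $c=G(\theta')$, optimality also gives $\langle\mathbb E_{\mathcal D(\theta')}f_c,G(\theta)-c\rangle\le0$. Subtracting recovers the known fact that $G$ is $\rho$-Lipschitz.

RRM is the iteration $\theta_{t+1}=G(\theta_t)$, and low data dimension does not rescue it. Take $n=2$, $\Theta=[-1,1]$, $\ell_i=(\theta^i-z)^2/2$ and $z=-\epsilon(\theta^1+\theta^2)/\sqrt2$. For every $\rho\ge1$, RRM cycles between $(1,1)$ and $(-1,-1)$.

## 3. Analysis on Arbitrary Algorithms above the Threshold

In this section, an algorithm knows the losses, chooses its deployments adaptively, and observes the entire distribution $\mathcal D(\theta)$ after deploying $\theta$. Its computation is unrestricted.

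**Theorem 3** *For every $\rho\in(\sqrt2,2]$, there are $d=O(1/(\rho-\sqrt2))$, $r=\Omega((\rho-\sqrt2)^2)$ and $c,C,m_0>0$, all depending only on $\rho$, with the following property. For every $n\ge1$ and $m\ge m_0$, there exist*

- *a ball $\Theta\subset\mathbb R^m$ with $R=4$, and a data space $\mathcal Z\subset\mathbb R^d$ of diameter at most $e^{Cm}$,*
- *losses that are quadratic in the parameters, with $\beta_i=\gamma_i=1$, and*
- *a finite family of instance-wise $(\rho/\sqrt n)$-Lipschitz distribution maps,*

*such that any randomized algorithm that outputs an $r$-stable point with probability at least $1/2$ on every member of the family needs at least $e^{cm}$ deployments in the worst case.*

The instances for $\rho=2$ also serve for larger $\rho$. Since the whole distribution is revealed, the theorem covers gradient methods and finite-sample methods as well. The construction uses rare individuals who move far, which Definition 1 permits.

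**Proof sketch of Theorem 3.** We hide a long path through nearly orthogonal parameter vectors, and push the parameters along it. To pass this motion through $d$-dimensional data, we cut the path into windows of length $d$ and assign one group of individuals to each window. A group moves only if its window carries more than half of the squared norm of the current state.

Switching between unit vectors in two different windows changes the parameters by $\sqrt2$. It costs $2$ in transport, since one group returns and another leaves. We show that the resulting ratio $\sqrt2$ is essentially the only loss. Appendix A gives the full proof. □

## 4. Repeated Risk Minimization with Local Averaging below the Threshold

We now need only the vector $G(\theta)$ from each deployment. Translate the parameters so that $0\in\Theta^n$.

**Definition 4** *Given $r\in(0,R]$, set $h=r/10$, $k=72$ and $J=\lceil2R/h\rceil$. RRM with Local Averaging (RRM-LA) deploys $0$ and sets $S=\{0\}$. A candidate is a point*
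$$x=\frac\lambda k\sum_{l=1}^kG(x_l),\qquad\lambda\in\{0,\tfrac1J,\dots,1\},\quad x_1,\dots,x_k\in S,$$
*such that $\|x-x_l\|\le4h$ for all $l$, with repetitions allowed among the $x_l$. While some candidate has distance at least $h$ from $S$, the method deploys one such candidate and adds it to $S$. It then outputs a minimizer of $\|x-G(x)\|$ over $S$.*

**Theorem 5** *For $\rho<\sqrt2$, RRM-LA outputs an $r$-stable point. There is a constant $C=C(\rho,d)$ such that its number of deployments is at most*

1. *$(2R/r)^C$, if $\mathcal D$ is instance-wise $\epsilon$-Lipschitz;*
2. *$(2R/r)^{C\ln\ln(16+\Lambda)}$ with $\Lambda=\operatorname{diam}(\mathcal Z)/(\epsilon r)$, if $\mathcal D$ is $\epsilon$-Lipschitz and $\mathcal Z$ is bounded.*

Neither bound involves $m$ or $n$ directly. For constant $R/r$, the second bound is polylogarithmic in $\Lambda$, and hence polynomial in $m$ when $\Lambda=e^{O(m)}$. Theorems 3 and 5 therefore meet at $\sqrt2$ under either Lipschitz condition.

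Candidates can be enumerated, so the arithmetic outside the evaluations of $G$ is polynomial in $nm$, $R/r$ and $|S|$. The exponents are large, and we do not propose the method for practical use.

The main step is the next lemma. Put $\mathcal L(W)=1$ in case 1 of Theorem 5, and $\mathcal L(W)=\ln(3+\operatorname{diam}(\mathcal Z)/W)$ in case 2. Families of points may contain repetitions.

**Lemma 6** *Let $\rho<\sqrt2$ and $q=(1+\rho/\sqrt2)/2<1$. There is $C_1=C_1(\rho,d)$ such that the following holds in both cases, with $N(s)=(2\mathcal L(\epsilon s))^{C_1}$. Every finite family of points of $\Theta^n$ in a ball of radius $s$ has a subfamily, of proportion at least $1/N(s)$, whose images under $G$ lie in a ball of radius $qs$.*

Thus $G$ shrinks a substantial part of every family, although it may expand individual distances.

**Proof sketch of Theorem 5.** Suppose that the images spread to distance $a$ in many nearly orthogonal directions. Data of fixed dimension can produce these directions only by essentially separate movements of mass. Their transport costs then add, giving about $2a\epsilon/\rho$ for a typical pair. The average distance between points in a ball of radius $s$ is at most $\sqrt2s$. Hence $a$ is at most about $\rho s/\sqrt2$, which leads to Lemma 6.

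Every deployed point is a scaled average of images of nearby deployed points. Iterating the lemma therefore puts a sizeable proportion of $S$ in a tiny ball. Since $S$ is $h$-separated, it must be small. Correctness follows from the Leray–Schauder alternative. Appendix B gives the full proof. □

## 5. Two Models versus Three Models

Call model $i$ *individually stable* if $\epsilon\beta_i/\gamma_i<1$. Its own retraining then converges whenever the other models are frozen.

**Corollary 7** *Fix $\alpha<1$, and consider instance-wise $\epsilon$-Lipschitz problems with $\epsilon\beta_i/\gamma_i\le\alpha$ for every $i$.*

1. *For two models and any $d$, RRM-LA finds an $r$-stable point with at most $(2R/r)^{C(\alpha,d)}$ deployments.*
2. *For three models and $\alpha>\sqrt{2/3}$, there are $d$ and $r$, depending only on $\alpha$, for which every randomized algorithm needs $e^{\Omega(m)}$ deployments in the worst case, with $R=4$ and data diameter $e^{O(m)}$.*

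**Proof.** For two models, $\rho\le\sqrt2\alpha$. Enlarge $\epsilon$ until equality holds, and apply Theorem 5. For three models, apply Theorem 3 with $\rho=\sqrt3\alpha$. □

## 6. Conclusion

For data of fixed dimension and unrestricted diameter, under the instance-wise Lipschitz condition, the requirement $\rho<1$ can be relaxed to $\rho<\sqrt2$ with polynomially many deployments. No larger constant works for all fixed dimensions. Under the Wasserstein condition alone, the same threshold holds at constant accuracy for data of normalized diameter $e^{O(m)}$.

We have not determined the complexity at $\rho=\sqrt2$ itself. Since the dimension in Theorem 3 grows as $\rho$ approaches $\sqrt2$, the exact threshold for each single value of $d$ also remains open.

## Appendix A. Proof of Theorem 3

### A.1. A map that pushes along a path

**Lemma 8** *There is an absolute constant $L_0\ge1$ such that, for every $M\ge10$, some $L_0$-Lipschitz map $K:\mathbb R_+^M\to\mathbb R_+^M$ has the following properties.*

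*(a) $\|K(y)\|\le1$, and $K(y)$ is supported on two consecutive indices. Each index in its support equals $1$ or is within distance $4$ of the support of $y$.*

*(b) If $y_j=0$ for all $j\ge M-4$, then $\|y-K(y)\|\ge1/(16L_0)$.*

**Proof.** Let $u(t)$ interpolate linearly between the basis vectors $u(j)=e_j$, and be constant for $t\le1$ and for $t\ge M$. Then $\|u(t)-u(t')\|_1\le2\min\{1,|t-t'|\}$. For $t,t'\in[1,M]$, this distance is also at least $\min\{1,|t-t'|\}$.

Let $\mathcal C=\{su(t):s\ge0,\ t\in[1,M]\}$, and define
$$P(y)_i=\Big(y_i-\max_{|j-i|\ge2}y_j\Big)_+ .$$
Two indices at distance at least $2$ cannot both be in the support of $P(y)$, so $P(y)\in\mathcal C$. Moreover, $P$ is the identity on $\mathcal C$, $0\le P(y)\le y$, and $\|P(y)-P(y')\|_1\le8\|y-y'\|_\infty$.

Let $\chi(s)=\min\{1,2s\}$, and let $\psi(s)$ be $8s-7$ clipped to $[-3,1]$. Define
$$K_0(su(t))=(1-\chi(s))e_1+\chi(s)\,u(t+\psi(s)),\qquad K=P\circ K_0\circ P .$$
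Property (a) follows from $|\psi|\le3$ and $\chi(0)=0$.

For the Lipschitz bound, put $\Delta=\|su(t)-s'u(t')\|_1$. Then $|s-s'|\le\Delta$ and $s\min\{1,|t-t'|\}\le2\Delta$. The two values of $K_0$ therefore differ in $\ell_1$ by at most
$$4\Delta+\chi(s)\big(2\min\{1,|t-t'|\}+16\Delta\big)\le28\Delta .$$
Hence $\|K(y)-K(y')\|_1\le L_0\|y-y'\|_\infty$ with $L_0=8\cdot28\cdot8$.

Next we show that $\|w-K(w)\|_1\ge1/16$ whenever $w=su(t)$ with $1\le t\le M-1$.

- If $s\le1/8$, then $K(w)_1\ge1/2$ and $w_1\le1/8$.
- If $1/8<s<1/2$ and $t\le4$, then $K(w)=e_1$, so the distance is at least $1/2$.
- If $1/8<s<1/2$ and $t>4$, then $w$ and $K(w)$ have disjoint supports, so the distance is at least $s$.
- If $s\ge1/2$, then $K(w)=u(t+\psi(s))$, so the distance is at least $|s-1|$. When $|s-1|<1/16$, we have $\psi(s)\in[1/2,1]$, and the distance is at least $1/2-1/16$.

For $y$ as in (b), property (a) shows that $w=K(y)$ has this form. Thus $1/16\le\|K(y)-K(w)\|_1\le L_0\|y-K(y)\|$. □

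Fix the constants
$$\eta=\frac{\rho-\sqrt2}{10L_0},\qquad d=\Big\lceil\frac{64L_0}\eta\Big\rceil,\qquad\zeta=\frac{\eta^2}{256L_0},\qquad r=\frac\zeta4 .$$
Since $\eta\le\eta L_0<0.06$, they satisfy
$$\sqrt2(1+\eta L_0)(1+\eta)^2\le\sqrt2(1+4\eta L_0)\le\rho .\tag{2}$$

### A.2. Cutting the path into windows

For $\omega\in[d]$, cut $[M]$ after every index congruent to $\omega$ modulo $d$. This gives a partition $\mathcal P_\omega$ into windows of length at most $d$. Let $y_I$ denote $y$ with its coordinates outside $I$ set to zero, and put
$$Q_I(y)=\Big(1-\frac{\|y_{I^c}\|}{\|y_I\|}\Big)_+y_I,\qquad Q(y)=\frac1d\sum_{\omega=1}^d\sum_{I\in\mathcal P_\omega}Q_I(y),$$
with $Q_I(y)=0$ when $y_I=0$.

A window with $Q_I(y)\ne0$ carries more than half of $\|y\|^2$, so any two such windows intersect. Each partition therefore contains at most one of them, and $Q(y)$ has at most $2d$ nonzero coordinates. Also, $0\le Q(y)\le y$ for $y\ge0$.

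**Lemma 9** *For all $\omega,y,y'$, we have $\sum_{I\in\mathcal P_\omega}\|Q_I(y)-Q_I(y')\|\le\sqrt2\|y-y'\|$.*

**Proof.** The vector $(1-b/\|v\|)_+v$ is $v$ minus its projection onto the ball of radius $b$. It is $1$-Lipschitz in each of $v$ and $b$. Hence
$$\|Q_I(y)-Q_I(y')\|\le\|(y-y')_I\|+\|(y-y')_{I^c}\|\le\sqrt2\|y-y'\| .$$
This settles the case in which at most one window contributes. Otherwise $Q_I(y)\ne0$ and $Q_{I'}(y')\ne0$ for disjoint windows $I,I'$. The sum is then at most
$$\|y_I\|-\|y_{I'}\|+\|y'_{I'}\|-\|y'_I\|\le\|(y-y')_I\|+\|(y-y')_{I'}\|\le\sqrt2\|y-y'\| .\qquad\square$$

Define $H(y)=(1-\eta)y+\eta K(y)$ and $\Phi=Q\circ H$. Both maps preserve the nonnegative part of the unit ball, and $H$ is $(1+\eta L_0)$-Lipschitz.

**Lemma 10** *If $y\ge0$, $\|y\|\le1$ and $\|y-\Phi(y)\|\le\zeta$, then $y_j>0$ for some $j\ge M-4$.*

**Proof.** Let $E$ be a pair of consecutive indices supporting $K(y)$, and let $w=H(y)$. Outside $E$ we have $\Phi(y)_j\le w_j=(1-\eta)y_j$. Therefore $\|w_{E^c}\|\le\|y_{E^c}\|\le\zeta/\eta$.

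Only one partition separates the two indices of $E$, so $\|Q(w_E)-w_E\|\le1/d$. By Lemma 9, $Q$ is $\sqrt2$-Lipschitz. Hence $\|Q(w)-w\|\le3\zeta/\eta+1/d$, and
$$\eta\|y-K(y)\|=\|y-w\|\le4\zeta/\eta+1/d\le\eta/(32L_0) .$$
The claim follows from Lemma 8(b). □

### A.3. Hiding the path

Set
$$\tau=\frac\zeta{4\sqrt{2d}},\qquad k_0=\lceil9/\tau^2\rceil\ge d,\qquad\nu=\frac\eta{k_0},\qquad M=\lfloor e^{\nu^2m/4}\rfloor .$$
There are unit vectors $v_1,\dots,v_M\in\mathbb R^m$ with $|\langle v_a,v_{a'}\rangle|\le\nu$ for $a\ne a'$. Indeed, a pair of normalized random sign vectors violates this bound with probability at most $2e^{-\nu^2m/2}$, and a union bound applies.

By Gershgorin's theorem, any $2k_0$ or fewer of these vectors form a matrix of operator norm at most $\sqrt{1+2\eta}\le1+\eta$.

For $\|x\|\le2$, call a label $a\in[M]$ *active* if $\langle v_a,x\rangle>\tau$. Fewer than $k_0$ labels are active, because $k_0\tau^2\ge9>4(1+2\eta)$.

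Given a permutation $\pi$ of $[M]$, call $\pi^{-1}(a)$ the *position* of $a$. Let $y(x)$ be the projection onto the unit ball of the vector
$$\big((\langle v_{\pi(j)},x\rangle-\tau)_+\big)_{j\in[M]} .$$
Two points have at most $2k_0$ active labels in total, so $y(\cdot)$ is $(1+\eta)$-Lipschitz on the ball of radius $2$. Define
$$g(x)=\sum_j\Phi(y(x))_j\,v_{\pi(j)},$$
and note that $\|g(x)\|\le2$.

**Lemma 11** *If $\|x\|\le2$ and $\|x-g(x)\|\le r$, then some active label of $x$ has position at least $M-4$.*

**Proof.** Let $w=\Phi(y(x))$. It has at most $2d$ nonzero coordinates, so $\|w\|_1\le\sqrt{2d}$. For every $j$,
$$|\langle v_{\pi(j)},g(x)\rangle-w_j|\le\nu\sqrt{2d}\le\tau .$$
Thresholding thus gives zero outside the support of $w$, and an error of at most $2\tau$ in each coordinate of the support. Hence $\|y(g(x))-w\|\le2\tau\sqrt{2d}=\zeta/2$. It follows that $\|y(x)-w\|\le2r+\zeta/2=\zeta$, and Lemma 10 applies. □

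### A.4. The data and the losses

Consider all tuples $\mathbf a$ of distinct labels with length between $1$ and $d$. Let $B\le dM^d$ be their number. Assign to each tuple a ball in $\mathbb R^d$ of radius $B$, with the centers $c_{\mathbf a}$ spaced $4B$ apart on a line. Let $\mathcal Z$ be the union of these balls, and define
$$f(c_{\mathbf a}+w)=\sum_{l\le|\mathbf a|}w_l\,v_{a_l}\qquad(\|w\|\le B).$$
This function is $(1+\eta)$-Lipschitz on each ball. It is so on all of $\mathcal Z$, since $\|f\|\le(1+\eta)B$ and distinct balls are at distance at least $2B$. Neither $\mathcal Z$ nor $f$ depends on $\pi$.

An individual is a uniformly random pair $\xi=(\mathbf a,\omega)$. If $\mathbf a=(\pi(j))_{j\in I}$ for some $I\in\mathcal P_\omega$, put
$$Z(\xi,x)=c_{\mathbf a}+B\,Q_I(H(y(x))),$$
where the coordinates in $I$ are identified with the first $|I|$ coordinates of $\mathbb R^d$. Otherwise put $Z(\xi,x)=c_{\mathbf a}$.

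The factor $B$ cancels the probability $1/B$ of the tuple. Thus $\mathbb Ef(Z(\xi,x))=g(x)$, and Lemma 9 gives
$$\mathbb E\|Z(\xi,x)-Z(\xi,x')\|\le\sqrt2(1+\eta L_0)(1+\eta)\|x-x'\| .$$

Let $\Theta$ be the ball of radius $2/\sqrt n$ about the origin, and let $x(\theta)=n^{-1/2}\sum_i\theta^i$. This map is $1$-Lipschitz and has values of norm at most $2$. Let $\mathcal D_\pi(\theta)$ be the law of $Z(\xi,x(\theta))$, and take
$$\ell_i(z;\theta^i)=\tfrac12\|\theta^i-f(z)/\sqrt n\|^2 .$$
Finally, multiply all data by $(1+\eta)/\sqrt n$, and undo this scaling inside $f$. Then $\beta_i=\gamma_i=1$, and by (2) each $\mathcal D_\pi$ is instance-wise $(\rho/\sqrt n)$-Lipschitz. The data diameter is at most $8B^2=e^{O(m)}$.

The best responses are $G_i(\theta)=g(x(\theta))/\sqrt n$, so $x(G(\theta))=g(x(\theta))$. Consequently, if $\theta$ is $r$-stable, then $x(\theta)$ satisfies the hypothesis of Lemma 11.

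### A.5. Counting deployments

Choose $\pi$ uniformly at random, and set $b=d+4$. Reveal $\pi(1),\dots,\pi(b+1)$ for free. A *probe* of a label returns its position $j$ and all values $\pi(j')$ with $|j'-j|\le b$.

Probing the active labels of $x(\theta)$ determines $y(x(\theta))$. By Lemma 8(a), it also reveals the labels of every window that meets the support of $H(y(x(\theta)))$. It therefore determines $\mathcal D_\pi(\theta)$.

Treat the output as one more deployment. An algorithm with $T$ deployments is then simulated by at most $T'=k_0(T+1)$ probes. By Lemma 11, it succeeds only if some probe has position at least $M-4$.

Suppose that $T'\le\sqrt{M/(20b)}$, and let $M_0=M-5-T'b$, which is at least $b+1$. Call a probe *fresh* if its label has not been revealed. If no fresh probe has position above $M_0$, then by induction all positions revealed after $i$ probes are at most $M_0+ib$. In that case the algorithm fails.

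Given the history, the position of a fresh probe is uniform among the unrevealed positions. The success probability is therefore at most
$$\frac{T'(T'b+5)}{M-(T'+1)(2b+1)}\le\frac{0.1M}{0.7M}<\frac12 .$$
Success probability $1/2$ thus requires $k_0(T+1)>\sqrt{M/(20b)}$. Since $k_0$, $b$ and $\nu$ depend only on $\rho$, this gives $T\ge e^{cm}$ for all large $m$. □

## Appendix B. Proofs of Lemma 6 and Theorem 5

We use two classical results.

- **Lipschitz extension** (McShane, 1934). A real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant.
- **Leray–Schauder alternative** (see Granas and Dugundji, 2003). Let $O$ be a bounded open subset of a Euclidean space with $0\in O$, and let $F$ be a continuous map from $\overline O$ to that space. Then either $F$ has a fixed point, or $x=\lambda F(x)$ for some $x\in\partial O$ and $\lambda\in(0,1)$.

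### B.1. A transport inequality

**Lemma 12** *For $\delta\in(0,1/6]$, there is $c(d,\delta)>0$ such that the following holds in both cases of Theorem 5. Let $X\in\Theta^n$ be a random point with finitely many values, let $U=U(X)\in\mathbb R^{nm}$, and let $(X',U')$ be an independent copy. Suppose that $A,W>0$ satisfy $\|U\|\le A$ and $\epsilon\,\mathbb E\|X-X'\|\le W$, and that*
$$\Pr\big[|\langle U,v\rangle|>\delta A\|v\|\big]\le p\le c(d,\delta)/\mathcal L(W)\quad\text{for every }v .\tag{3}$$
*Then every $1$-Lipschitz $f:\mathcal Z\to\mathbb R^{nm}$ with finite means $\bar f(\theta)=\mathbb E_{\mathcal D(\theta)}f$ satisfies*
$$\mathbb E\langle\bar f(X)-\bar f(X'),\,U-U'\rangle\le(1+12\delta)AW .\tag{4}$$

For nearly orthogonal $U$ and $U'$, Cauchy–Schwarz gives only about $\sqrt2AW$. The lemma removes this factor.

**Proof in case 1.** Fix $\xi$. Write $Z=Z(\xi,X)$, $Z'=Z(\xi,X')$ and $w=\mathbb E\|Z-Z'\|$, and let $V=\langle f(Z)-f(Z'),U\rangle$. It suffices to prove $2\mathbb EV\le(1+12\delta)Aw$, since symmetry and integration over $\xi$ then give (4). We may assume $w>0$.

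Choose $z_0$ with $\mathbb E\|Z-z_0\|\le w$. Call a point *near* if it is within $w/\delta$ of $z_0$, and *far* otherwise. Then $\Pr[Z\text{ far}]\le\delta$. The near values of $Z$ contain a $\delta w$-net of size at most $L=(1+2/\delta^2)^d$. We split $\mathbb EV$ into three parts.

*The point $Z$ is near.* Replace $Z$ by its closest net point $\hat Z$, which changes $V$ by at most $\delta Aw$. Condition on $Z'$, which is independent of $U$, and apply (3) to the vectors $f(z)-f(Z')$ with $z$ in the net. Outside an event of conditional probability at most $Lp$,
$$\langle f(\hat Z)-f(Z'),U\rangle\le\delta A(\|Z-Z'\|+\delta w).$$
On that event, the left side is at most $A(w/\delta+\|Z'-z_0\|)$. This part therefore contributes at most $(3\delta+2Lp/\delta)Aw$, which is at most $4\delta Aw$ if $p\le\delta^2/(2L)$.

*The point $Z$ is far and $Z'$ is near.* Here we use $V\le A\|Z-Z'\|$. The event is disjoint from the event obtained by exchanging $Z$ and $Z'$, so by symmetry it contributes at most $Aw/2$.

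*Both points are far.* Here $V\le A(\|Z-z_0\|+\|Z'-z_0\|)$. By independence, the contribution is at most $2\delta Aw$.

Adding the three parts proves the claim.

**Proof in case 2.** Let $\mathcal N$ be a maximal $\delta W$-separated subset of $\mathcal Z$. Round the data to nearest points of $\mathcal N$, and let $\mu,\mu'$ be the rounded versions of $\mathcal D(X),\mathcal D(X')$. Rounding changes the left side of (4) by at most $4\delta AW$, and $\mathbb EW_1(\mu,\mu')\le(1+2\delta)W$.

For $z\in\mathcal N$, consider the secants
$$\sigma_z(z')=\frac{f(z')-f(z)}{\|z'-z\|},\qquad z'\in\mathcal N\setminus\{z\}.$$
They have norm at most $1$, and $\sigma_z$ is $(2/t)$-Lipschitz on the annulus $t\le\|z'-z\|<2t$. Taking a $(\delta t/2)$-net in each dyadic annulus shows that the secants at $z$ contain a $\delta$-net of size at most
$$L=(1+8/\delta)^d\Big(1+\log_2\Big(1+\frac{\operatorname{diam}(\mathcal Z)}{\delta W}\Big)\Big).$$
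Choose $c(d,\delta)$ small enough that $16Lp\le\delta$.

Say that $z$ is *flat for $U$* if $|\langle U,\sigma_z(z')\rangle|\le2\delta A$ for all $z'$. By (3), any fixed $z$ fails to be flat with probability at most $Lp$.

The function $\varphi=\langle U-U',f\rangle$ is $2A$-Lipschitz. On the set of points that are flat for at least one of $U$ and $U'$, it is $(1+2\delta)A$-Lipschitz. Extend this restriction to a function $\tilde\varphi$ on $\mathcal N$ with the same constant, taking $\tilde\varphi=0$ if the set is empty. The remainder $e=\varphi-\tilde\varphi$ is $4A$-Lipschitz and vanishes on that set.

Let $\mu''$ come from a third independent copy of $X$. Then
$$\int\varphi\,d(\mu-\mu')\le(1+2\delta)A\,W_1(\mu,\mu')+\int e\,d(\mu-\mu'')+\int e\,d(\mu''-\mu') .$$
To bound the middle term, take an optimal coupling of $\mu$ and $\mu''$ that depends only on these two measures. A coupled pair $(z,z'')$ contributes at most $4A\|z-z''\|$, and contributes zero if both points are flat for $U'$. The coupling is independent of $U'$. The middle term therefore has expectation at most $8ALp\,\mathbb EW_1(\mu,\mu'')$.

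The last term has the same bound, by using flatness for $U$. Altogether, the left side of (4) is at most
$$(1+3\delta)(1+2\delta)AW+4\delta AW\le(1+12\delta)AW .\qquad\square$$

### B.2. Proof of Lemma 6

Choose $\delta\in(0,1/18]$, depending only on $\rho$, such that
$$\frac{(1+2\delta)(1+36\delta)}{1-2\delta}\cdot\frac\rho{\sqrt2}\le q .\tag{5}$$
Let $p=\min\{\delta,c(d,3\delta)/2\}/\mathcal L(\epsilon s)$.

The images of the family lie in a ball of radius $a=3s$, since $G$ is $\sqrt2$-Lipschitz. Repeat the following step as long as $a>qs$ and the step is possible: find a ball of radius $a\sqrt{1-\delta^2}$ that contains the images of at least a proportion $p$ of the current family, keep only those members, and replace $a$ by the new radius.

Since $q\ge1/2$, there are at most $\lceil2\delta^{-2}\ln6\rceil$ steps. If the process ends with $a\le qs$, the lemma follows.

Suppose instead that it ends with $a>qs$. Let $X$ be uniform on the remaining family, and let $Y=G(X)$. Then $Y$ lies in a ball of radius $a$ with some center $y_0$, and every ball of radius $a\sqrt{1-\delta^2}$ contains $Y$ with probability less than $p$.

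For a unit vector $v$, the inequality $\langle Y-y_0,v\rangle\ge\delta a$ implies $\|Y-y_0-\delta av\|^2\le(1-\delta^2)a^2$. It therefore holds with probability less than $p$. In particular, $\|\mathbb EY-y_0\|\le(\delta+p)a\le2\delta a$.

Put $U=Y-\mathbb EY$ and $A=(1+2\delta)a$. For all unit vectors $v$, we obtain
$$\|U\|\le A,\qquad\Pr[|\langle U,v\rangle|>3\delta A]\le2p,\qquad\mathbb E\|U\|^2\ge(1-p)(1-\delta^2)a^2\ge(1-2\delta)a^2 .$$
Since $X$ lies in a ball of radius $s$, we also have $\mathbb E\|X-X'\|\le(2\mathbb E\|X-\mathbb EX\|^2)^{1/2}\le\sqrt2s$.

Apply (1) with $c=\mathbb EY\in\Theta^n$, and use $\mathbb EU=0$. Then apply Lemma 12 to $(\epsilon/\rho)f_c$ with parameters $3\delta$, $2p$ and $W=\sqrt2\epsilon s$. This gives
$$2(1-2\delta)a^2\le2\mathbb E\langle\bar f_c(X),U\rangle=\mathbb E\langle\bar f_c(X)-\bar f_c(X'),U-U'\rangle\le(1+36\delta)(1+2\delta)\sqrt2\,\rho\,as .$$
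By (5), $a\le qs$, a contradiction. □

### B.3. Proof of Theorem 5

Candidates lie in $\Theta^n$ by convexity, and $S$ is $h$-separated. Hence the method terminates. Let $S$ denote the final set.

**Correctness.** Let $O=\{x\in\mathbb R^{nm}:\operatorname{dist}(x,S)<2h\}$. For $x\in\overline O$, let $w_x$ be the probability distribution on $S$ with weights proportional to $(3h-\|x-u\|)_+$ for $u\in S$. The map $F(x)=\mathbb E_{u\sim w_x}G(u)$ is continuous.

Suppose that $x=\lambda F(x)$ for some $x\in\partial O$ and $\lambda\in(0,1)$. For independent $u,u'\sim w_x$,
$$\mathbb E\|G(u)-F(x)\|^2=\tfrac12\mathbb E\|G(u)-G(u')\|^2\le\tfrac12\rho^2\,\mathbb E\|u-u'\|^2\le18h^2 .$$
Sampling $k=72$ times shows that some $x_1,\dots,x_k\in S$, each within $3h$ of $x$, satisfy $\|k^{-1}\sum_lG(x_l)-F(x)\|\le h/2$. Rounding $\lambda$ to the grid adds an error of at most $R/J\le h/2$.

We thus obtain a candidate within $h$ of $x$. Since $\operatorname{dist}(x,S)=2h$, this candidate has distance at least $h$ from $S$, which contradicts termination.

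By the Leray–Schauder alternative, $F$ has a fixed point $x\in\overline O$. Take $u\in S$ within $2h$ of $x$. The support of $w_x$ lies within $5h$ of $u$, so
$$\|u-G(u)\|\le\|u-x\|+\|F(x)-G(u)\|\le2h+5\sqrt2h\le r .$$

**Counting at large scales.** For each $x\in S$, record the coefficient $\lambda$ and the *parents* $x_1,\dots,x_k$ that produced it. For $x=0$, use $\lambda=0$ and take all parents equal to $0$. Then
$$\|x-\lambda G(x)\|\le4\rho h\le6h .\tag{6}$$
Let $s_*=7h/(1-q)$. Choose an integer $t$, depending only on $\rho$, with $q^t(s_*+4th)<h/2$. Let $N=N(q^th)$, which is at least $N(s)$ for all $s\ge q^th$.

Restrict $S$ to its most frequent coefficient, which keeps a proportion at least $1/(J+1)$. If the current subset lies in a ball of radius $s\ge h$, then Lemma 6 and (6) put a proportion at least $1/N$ of it in a ball of radius $qs+6h$.

Start from $s=R$ and repeat $j_0=\lceil\ln(R/h)/\ln(1/q)\rceil$ times. We obtain a subset of $S$, of proportion at least $(J+1)^{-1}N^{-j_0}$, inside a ball of radius $s_*$.

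**Counting at small scales.** Define $b_0=0$ and $b_j=k(b_{j-1}+1)+1$. We claim the following for $0\le j\le t$. Every finite family of points of $S$ in a ball of radius $s\ge h$ has a subfamily, of proportion at least $((J+1)N)^{-b_j}$, in a ball of radius $q^j(s+4jh)$.

The case $j=0$ is trivial. For $j\ge1$, the first parents of the members form a family in a ball of radius $s+4h$. Apply the induction hypothesis to these parents, and then Lemma 6. This leaves a subfamily for which the images $G(x_1)$ lie in a ball of radius $q^j(s+4jh)$.

Repeat this successively for the other $k-1$ parents, and then restrict to the most frequent coefficient $\lambda$. Each remaining point equals $\lambda k^{-1}\sum_lG(x_l)$ with the same $\lambda\le1$. These points therefore lie in one ball of radius $q^j(s+4jh)$, which proves the claim.

Apply the claim to the subset found above, with $j=t$ and $s=s_*$. The resulting ball has radius below $h/2$, so it contains at most one point of $S$. Hence
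$$|S|\le(J+1)\,N^{j_0}\,\big((J+1)N\big)^{b_t} .$$
With constants depending only on $\rho$ and $d$, we have $J=O(R/r)$, $j_0=O(\ln(2R/r))$, $b_t=O(1)$ and $\ln N=O(\ln(2\mathcal L(\epsilon r)))$. Thus
$$\ln|S|=O\big(\ln(2R/r)\,\ln(2\mathcal L(\epsilon r))\big),$$
which gives both bounds of the theorem. □
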